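\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\eg}{\textsc{EqGap}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Nash}{\textsc{Nash}}
\newcommand{\tu}{\tilde u}

\title{On the Games in Which Learning Dynamics Can Track\\ Nash Equilibria: A Dichotomy Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

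\begin{document}
\maketitle

\begin{abstract}
Learning dynamics are known to approach Nash equilibria in zero-sum, potential and supermodular games, and in a few close relatives. We prove that, when the network of interactions is unrestricted, this list is complete. Fix any finite collection $\Gamma$ of local games, with any number of participants, actions and player types. Consider all games obtained by placing weighted copies of them on a network and adding private payoffs. We give a criterion on $\Gamma$, checkable in polynomial time, which asks that every strongly connected part of its influence graph be zero-sum, supermodular, or potential with non-interacting adversaries. If the criterion holds, efficient uncoupled dynamics track Nash equilibria along every sequence of such games with sublinear variation, and equilibria admit an FPTAS. If it fails, computing an equilibrium of a single game to inverse-polynomial accuracy is $\PPAD$-complete. There is no intermediate case.
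\end{abstract}

\section{Introduction}

Theorems showing that learning leads to Nash equilibrium keep returning to three kinds of games: zero-sum games and their network versions~\cite{CD11,CCDP16}, potential games~\cite{MS96}, and supermodular games~\cite{Top79,MR90}. The list is much the same for fictitious play~\cite{HS02} as for gradient methods, and it reappears when the game changes over time. Anagnostides, Panageas, Farina and Sandholm~\cite{APFS23} showed that gradient-based learners track the equilibria of slowly varying zero-sum polymatrix games and potential games. They also observed that no efficient algorithm can do so in general games, under standard complexity assumptions.

A large territory lies between these results. The zero-sum analysis in~\cite{APFS23} rests on the Minty (MVI) property. Its authors point out that problems without that property seem to need other ideas, and they relate their work to the broader program of identifying the tractable variational inequalities. That program has advanced through sufficient conditions and individual hardness results, which cannot tell whether a tractable class is still missing. We ask for the whole boundary: \emph{For which kinds of interactions can efficient learners follow Nash equilibria, however the players are connected?}

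\subsection{Our results}

We describe a kind of interaction as is customary in constraint satisfaction. A \emph{language} $\Gamma$ is a finite set of normal-form games whose seats are labeled by player types. A \emph{$\Gamma$-game} is a nonnegative combination of copies of these games, played by arbitrary groups of players, together with an arbitrary private payoff for each player's own action. We classify all languages (Theorem~\ref{thm:main}).

\paragraph{The criterion}
Call a pair of actions of one type a \emph{switch}. Flipping one player's switch may change another player's incentive to flip a switch, and this defines a finite directed graph. The language is \emph{tame} if each strongly connected component of the graph has one of three forms. Its interactions are zero-sum after reweighting, or they are complementary after reorienting, or they have a potential that some switches maximize and others, which do not interact among themselves, minimize.

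\paragraph{Tracking}
For every tame language we give efficient uncoupled dynamics. Over any $T$ games with $n$ players and total payoff variation at most $V$, their cumulative equilibrium gap is $O(nT^{1-\omega}(1+V)^{\omega})$, where $\omega>0$ depends only on $\Gamma$. The criterion examines two actions at a time, and different switches of one player may carry different weights, even of opposite signs. The main step is to show that these local conditions force a global structure on each player.

\paragraph{Hardness}
For every other language, finding an equilibrium of a static game to inverse-polynomial accuracy is $\PPAD$-complete. Dynamic regret $\poly(n)T^{1-\omega}$ is then out of reach even for centralized polynomial-time algorithms, unless $\PPAD\subseteq\FP$. We show that such a language simulates either every affine variational inequality or every quadratic min-max problem.

\paragraph{An example}
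Let neighbors in a weighted network play rock-paper-scissors, with a win paying $1$ and a loss costing $c>0$, and let players have private preferences over the three actions. The problem is tractable for $c=1$ and $\PPAD$-complete for every other rational $c$.

\medskip
The theorem concerns restrictions on payoffs. It does not address tractability that comes from a special network or from restricted private payoffs. Our dynamics use a shared clock and are designed for self-play. We have not optimized their rates, which are weaker than those of~\cite{APFS23} in the classes treated there.

\subsection{Further related work}

The closest earlier work is by Cai and Daskalakis~\cite{CD11}. They treated networks of zero-sum games and networks of coordination games, and proved $\PPAD$-completeness when the two are mixed or when the edges are only strictly competitive. Their idea of combining interactions so that influence runs in one direction is an ingredient of our reductions. Games between a team and adversaries were studied in~\cite{AKP23,HMN25}. Bernasconi and Castiglioni~\cite{BC26} proved that min-max optimization over product domains is $\PPAD$-hard, and with Celli and Hollender they extended this to quadratic objectives~\cite{BCCH26}. We need the quadratic statement, and include a proof based on the construction of~\cite{BC26}. Our treatment of players who respond to a single aggregate follows the pseudo-potentials of Dubey, Haimanko and Zapechelnyuk~\cite{DHZ06}.

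The form of our theorem comes from the dichotomies for constraint satisfaction~\cite{Sch78,Bul17,Zhu20}. Allowing all private payoffs corresponds to the conservative valued problems of Kolmogorov and \v{Z}ivn\'y~\cite{KZ13}. In game theory, there are classifications for pure equilibria by the shape of the network~\cite{JS10} and for welfare maximization in two-action polymatrix games~\cite{DEG23}. We know of no earlier classification for mixed equilibria over arbitrary payoff languages.

Other work on tracking assumes zero-sum or monotone structure~\cite{ZZLZ22,DMSV23,HSG24}. External regret behaves very differently from dynamic regret: it can be kept constant in every finite game~\cite{LFO26,ALM26}, but this only yields coarse correlated equilibria.

\section{Preliminaries}

\paragraph{Notation}
The language is fixed throughout, and $O(\cdot)$ and $\poly(\cdot)$ may depend on it. Utilities are extended multilinearly to mixed strategies. We write $\Pi$ for Euclidean projection onto a simplex or a product of simplices.

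\begin{definition}[Languages and their games]
A \emph{language} $\Gamma$ consists of finitely many \emph{types} $\theta$, each with a finite action set $A_\theta$, and finitely many \emph{templates}. A template $g$ is a normal-form game with rational payoffs. Each of its seats $i$ has a type, the action set of that type, and a payoff function $g_i$.

A \emph{$\Gamma$-game} has $n$ typed players and a list of \emph{interactions}. Each interaction consists of a template, a rational weight $w\ge0$, and an assignment of distinct players of the right types to the seats. The utility $u_i$ is the weighted sum of Player $i$'s payoffs from its interactions, plus an arbitrary rational \emph{private payoff} depending only on its own action. We scale games so that $|u_i|\le1$.
\end{definition}

\paragraph{Equilibria}
The \emph{gap} of Player $i$ at a mixed profile $x$ is $\max_a u_i(a,x_{-i})-u_i(x)$, and $\eg(x)$ is the largest gap of any player. The problem $\Nash(\Gamma)$ asks, given a $\Gamma$-game and $1/\eps$ in unary, for a profile with $\eg(x)\le\eps$. It belongs to $\PPAD$~\cite{DFP06}. A polynomial-time algorithm for it is an FPTAS.

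\paragraph{Time-varying games}
The same typed players face $\Gamma$-games $u^{(1)},\dots,u^{(T)}$. The network, the weights and the private payoffs may all change. In round $t$, Player $i$ chooses $x_i^{(t)}$ and then observes the vector $u_i^{(t)}(\cdot,x^{(t)}_{-i})$. Dynamics are \emph{uncoupled} if a player uses only these observations, its own type, $\Gamma$, $n$, and the target accuracy. The variation of the sequence is
\[
\cV^{(T)}=\sum_{t=1}^{T-1}\max_i\|u_i^{(t+1)}-u_i^{(t)}\|_\infty .
\]
The \emph{dynamic regret} of a player is the sum of its gaps over the $T$ rounds.

\section{The dichotomy}

Section~\ref{sec:tame} defines the criterion and states the theorem. Sections~\ref{sec:easy} and~\ref{sec:hard} give the main steps of its two directions, and Section~\ref{sec:cons} draws consequences. All proofs are in Appendix~\ref{app}.

\subsection{Tame languages}\label{sec:tame}

A \emph{switch} $\sigma$ of type $\theta$ is a pair of distinct actions in $A_\theta$. We fix an arbitrary orientation $(a,a')$ for each switch and write $\Delta_\sigma h=h(a')-h(a)$.

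Choose a template $g$, distinct seats $i,j$, switches $\sigma,\tau$ of their respective types, and pure actions for the remaining seats, which we call the \emph{context}. These choices define a \emph{link from $\sigma$ to $\tau$} with coefficients
\[
(\alpha,\beta)=(\Delta_\sigma\Delta_\tau g_i,\ \Delta_\sigma\Delta_\tau g_j),
\]
where $\Delta_\sigma$ acts on seat $i$ and $\Delta_\tau$ on seat $j$. We allow $\sigma=\tau$. Exchanging the seats gives the reverse link, with coefficients $(\beta,\alpha)$. A link is \emph{nonzero} if $(\alpha,\beta)\ne(0,0)$.

The number $\alpha$ is the effect of flipping $\tau$ on the incentive to flip $\sigma$. We say that $\tau$ \emph{influences} $\sigma$ if $\alpha\neq0$ for some link from $\sigma$ to $\tau$. A \emph{component} is a strongly connected component of this relation. The links of a component are those with both ends in it.

\begin{definition}[Tameness]\label{def:tame}
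A component is
\begin{itemize}
\item \emph{zero-sum} if there are weights $\lambda_\sigma>0$ such that $\lambda_\sigma\alpha=-\lambda_\tau\beta$ on each of its links;
\item \emph{potential with adversaries} if there are weights $\lambda_\sigma\ne0$ such that $\lambda_\sigma\alpha=\lambda_\tau\beta$ on each of its links, and $\alpha=\beta=0$ whenever $\lambda_\sigma$ and $\lambda_\tau$ are both negative;
\item \emph{supermodular} if there are signs $s_\sigma\in\{\pm1\}$ such that $s_\sigma s_\tau\alpha\ge0$ on each of its links.
\end{itemize}
A language is \emph{tame} if each component has at least one of these properties.
\end{definition}

The nonzero links connect a component, so they determine the weights or signs up to a common factor. Tameness can therefore be tested in time polynomial in the description of $\Gamma$, and the weights can be taken rational.

\begin{theorem}[Dichotomy]\label{thm:main}
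Let $\Gamma$ be any language.
\begin{enumerate}
\item If $\Gamma$ is tame, there is a constant $c$ with the following property. For every $\eps\in(0,1]$ there are deterministic uncoupled dynamics, running in polynomial time per round, such that for every sequence of $n$-player $\Gamma$-games,
\begin{equation}\label{eq:track}
\sum_{t=1}^T\eg^{(t)}(x^{(t)})\le\eps T+(n/\eps)^c\bigl(1+\cV^{(T)}\bigr).
\end{equation}
In particular, $\Nash(\Gamma)$ is solvable in polynomial time.
\item If $\Gamma$ is not tame, $\Nash(\Gamma)$ is $\PPAD$-complete.
\end{enumerate}
\end{theorem}

\begin{example}
Take one type with two actions and one two-seat template, whose link has coefficients $(\alpha,\beta)$. The language is tame exactly when $\alpha=-\beta$, or $\alpha=\beta$, or $\alpha,\beta\ge0$. Thus coordination stays tractable when its two sides care unequally about it, while anti-coordination does not.
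\end{example}

\begin{example}
Let two neighbors choosing $a$ and $a'$ receive $-\phi(a)\psi(a')$ and $-\phi(a')\psi(a)$, with $\phi,\psi$ strictly increasing. These games need not have a weighted potential. The language is nevertheless tame, with $\lambda_\sigma=\Delta_\sigma\psi/\Delta_\sigma\phi$. This is why weights must be attached to switches.
\end{example}

\subsection{Tracking in tame languages}\label{sec:easy}

One type influences another if some switch of the first influences some switch of the second. The strongly connected components of this relation on types are called \emph{blocks}. Blocks can be solved in topological order.

Fix a block. A switch of the block \emph{speaks} if it influences a switch of the block, and it is \emph{silent} otherwise. It \emph{listens} if it is influenced by a switch of the block. It is \emph{active} if it both speaks and listens. The first lemma shows that the three forms of Definition~\ref{def:tame} cannot be mixed inside a block.

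\begin{lemma}\label{lem:one}
If a block has active switches, they form a single component. Each of them influences an active switch and is influenced by an active switch.
\end{lemma}

Suppose that this component is zero-sum or potential with adversaries. We show that, once dominated actions are removed, each player either has a single weight or reacts to the others through a single number. Players of the second kind can be given new utilities with the same indifference points. This produces a surrogate game that is exactly monotone or exactly potential. In the supermodular case, the signs combine into an ordering of each player's actions. In all cases we obtain the following.

\begin{lemma}[Solving one block]\label{lem:block}
Let $\Gamma$ be tame and $\eps\in(0,1]$. There are $\nu\ge1/\poly(n/\eps)$ and, for each block, an efficient deterministic uncoupled routine with this guarantee. Fix a $\Gamma$-game and the strategies of all players outside the block. Suppose that every observed utility vector has $\ell_\infty$ error at most $\nu$. After $\poly(n/\eps)$ rounds, the players of the block hold a list of profiles over which their largest gap averages at most $\eps$. The number of rounds and the length of the list depend only on the block, $n$ and $\eps$.
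\end{lemma}

The tolerance to errors lets us treat a slowly changing game as a static one. Periodic restarts then give~\eqref{eq:track}.

\subsection{Hardness of all other languages}\label{sec:hard}

We work with variational inequalities on a box $\prod_v[l_v,r_v]$ whose sides have length at least $1$. Given \emph{forces} $F_v(z)$, a point $z$ of the box is an \emph{$\eps$-solution} if, for every $v$,
\[
z_v<r_v\ \Longrightarrow\ F_v(z)\le\eps,
\qquad
z_v>l_v\ \Longrightarrow\ F_v(z)\ge-\eps .
\]
In all these problems, the magnitudes of coefficients and endpoints, as well as $1/\eps$, are polynomial in the input size.

\begin{proposition}\label{prop:sources}
Finding an $\eps$-solution is $\PPAD$-hard for each of the following.
\begin{enumerate}
\item[(i)] \emph{Affine forces} $F(z)=Az+b$, even on $[0,1]^d$ with $\eps$ an absolute constant~\cite{Rub18}.
\item[(ii)] \emph{Min-max forces} $F_v=s_v\,\partial_v\Phi$, where $\Phi$ is quadratic and $s_v\in\{\pm1\}$~\cite{BC26,BCCH26}.
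\end{enumerate}
\end{proposition}

A \emph{network} over a component $K$ has nodes $v$. Each node has a \emph{sort} in $K$, an interval, a bias $b_v$ and a \emph{damping} $c_v\ge0$. Its force is $b_v-c_vz_v$ plus the contributions of its edges. An edge joins distinct nodes $v,v'$ and carries a weight $w\ge0$ and a link $(\alpha,\beta)$ from the sort of $v$ to that of $v'$. It contributes $w\alpha z_{v'}$ to $F_v$ and $w\beta z_v$ to $F_{v'}$.

\begin{lemma}\label{lem:net}
Finding an $\eps$-solution of a network over a component of $\Gamma$ reduces in polynomial time to $\Nash(\Gamma)$.
\end{lemma}

A path of auxiliary nodes behaves like a single edge whose coefficients are the products along the path. The effective edges available at one sort therefore form a cone in $\R^2$ that is closed under coordinatewise multiplication. Such cones are very restricted, and this is where the short list in Definition~\ref{def:tame} comes from.

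\begin{lemma}\label{lem:universal}
If a component has none of the three properties of Definition~\ref{def:tame}, then problem (i) or problem (ii) reduces in polynomial time to solving networks over it.
\end{lemma}

These three statements prove the second part of Theorem~\ref{thm:main}.

\subsection{Consequences}\label{sec:cons}

For any language, the strongest and weakest versions of our question have the same answer.

\begin{corollary}\label{cor:equiv}
If $\PPAD\not\subseteq\FP$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Gamma$ is tame.
\item[(b)] For some $\omega>0$, efficient uncoupled dynamics, given $T$ and a bound $V\ge\cV^{(T)}$, have cumulative equilibrium gap $O(nT^{1-\omega}(1+V)^\omega)$ in time-varying $\Gamma$-games.
\item[(c)] For some $\omega>0$, a centralized polynomial-time algorithm gives every player dynamic regret $\poly(n)T^{1-\omega}$ in known, static $\Gamma$-games.
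\item[(d)] Nash equilibria of $\Gamma$-games admit an FPTAS.
\end{enumerate}
\end{corollary}

When all neighbors play the same nondegenerate symmetric game, the criterion gives exactly the three classical families.

\begin{corollary}\label{cor:sym}
Let $\Gamma$ have one type and one template, a symmetric two-player game with matrix $A$. Let $\bar A$ be obtained by centering the rows and columns of $A$. Suppose that $\bar A$ has distinct rows, distinct columns and rank at least two. Then $\Nash(\Gamma)$ is solvable in polynomial time if $\bar A$ is skew-symmetric, or $\bar A$ is symmetric, or $A$ has increasing differences under some ordering of the actions. Otherwise it is $\PPAD$-complete.
\end{corollary}

In the rock-paper-scissors example, $\bar A$ is a $3\times3$ matrix of rank two. It is never symmetric, and it is skew-symmetric only for $c=1$. With cyclically oriented switches, some link has coefficients $(2+c,-1-2c)$, which rules out increasing differences.

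\section{Conclusions and future work}

We determined which payoff languages allow efficient learners to track Nash equilibria. Unless $\PPAD\subseteq\FP$, they are the acyclic combinations of zero-sum, supermodular, and potential-with-adversaries interactions. Several questions remain. One is to classify languages when private payoffs are restricted. Another is to classify them at constant or exponentially small error, where the boundary may move. It would also be valuable to find the optimal exponent $\omega$ for each tame language, and to attain it with simple dynamics that have no regret against adversaries.

\appendix
\section{Omitted proofs}\label{app}

We assume $n\ge2$ throughout, so that constants can be absorbed into exponents.

\subsection{Proofs from Section~\ref{sec:easy}}

\subsubsection{Proof of Lemma~\ref{lem:one}}

Suppose that $\tau$ influences some switch of type $\theta$, and that some switch of type $\theta$ influences $\rho$. We claim that a single switch of type $\theta$ is influenced by $\tau$ and influences $\rho$. The two links give nonconstant functions $f(a)=\Delta_\tau g_i(a,\cdot)$ and $h(a)=\Delta_\rho g'_j(a,\cdot)$ on $A_\theta$, and we need two actions separated by both. Take $a,a'$ with $f(a)\ne f(a')$. If $h(a)=h(a')$, take $a''$ with a different value of $h$. Then one of $\{a,a''\}$ and $\{a',a''\}$ works.

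Now let $\sigma$ speak and $\rho$ listen. There are types $\theta_1,\dots,\theta_m$ of the block, each influencing the next, such that $\sigma$ influences a switch of $\theta_1$ and a switch of $\theta_m$ influences $\rho$. Applying the claim at $\theta_1,\dots,\theta_m$ in turn produces a chain of influences from $\sigma$ to $\rho$. Its inner switches are active. Hence the active switches are strongly connected, and each lies on a cycle of active switches. Conversely, every switch on a cycle through an active switch belongs to the block and is active. \qed

\subsubsection{Proof of Lemma~\ref{lem:block}}

In this proof, ``player'' means a player of the block. An \emph{incentive} is a difference $u_i(a,x_{-i})-u_i(a',x_{-i})$.

\paragraph{Pruning}
Call two actions equivalent if their switch does not listen. This is an equivalence relation, and the incentive between equivalent actions is constant. After one round, each player keeps only the observed best action in each class. This lowers its best-response payoff by at most $2\nu$. From now on, a switch of a player is a pair of its remaining actions. Every such switch listens, so it is active or silent.

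In a second round, the players play a pure profile $a^0$ of remaining actions. We change the private payoffs by at most $\nu$ so that this observation is exact. Later observations then have error at most $2\nu$, and gaps change by $O(\nu)$.

Being joined by a silent switch is also an equivalence relation. Moving probability within one of these \emph{silent classes} changes no player's incentives. If the block has no active switch, each player therefore just takes its observed best action. Otherwise, the component given by Lemma~\ref{lem:one} has one of the three forms.

For switches $\sigma$ of $i$ and $\tau$ of $j$, and any pure actions of the other players, write
\[
(D^i_{\sigma\tau},D^j_{\sigma\tau})=(\Delta_\sigma\Delta_\tau u_i,\ \Delta_\sigma\Delta_\tau u_j).
\]
This pair is a nonnegative combination of coefficients of links from $\sigma$ to $\tau$.

\paragraph{The supermodular case}
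Define the \emph{height} of $a\in A_\theta$ by $h(a)=\sum s_\tau\Delta_\tau g_j(a,\cdot)$. The sum is over templates, seats $i$ of type $\theta$ (which play $a$), other seats $j$, active switches $\tau$ for seat $j$, and contexts. For silent $\sigma$ we have $\Delta_\sigma h=0$. For active $\sigma$, Lemma~\ref{lem:one} gives $s_\sigma\Delta_\sigma h=\sum s_\sigma s_\tau\beta>0$. Thus the silent classes of a player are its levels of equal height, and $s$ orients every active switch upward. Consequently, the incentive to choose a higher action over a lower one cannot decrease when another player moves up.

Each player starts with an action of minimum height. After each round it moves to its observed best action if that action is higher, and stays otherwise. The current action is never worse than a lower action by more than $4\nu$. Indeed, this holds when the action is adopted, and it persists as the others move up.

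At most $n\max_\theta|A_\theta|$ rounds contain a move. In every other round, each player's current level contains an $8\nu$-best response. For each of $O(n/\eps)$ rounds, list the profile in which every player takes the observed best action of its current level. With a suitable number of rounds, the average of the largest gap is at most $\eps/2+O(\nu)$.

\paragraph{Two kinds of players}
In the remaining cases, let $\kappa=-1$ for a zero-sum component and $\kappa=1$ for a potential component. Put $\lambda_\sigma=0$ for silent switches. Then
\begin{equation}\label{eq:recip}
\lambda_\sigma\alpha=\kappa\lambda_\tau\beta
\end{equation}
holds on every link between listening switches of the block, since both sides vanish if either switch is silent.

Fix a player with remaining actions $B$. For $a\in B$, define vectors $f(a)$ and $q(a)$ with coordinates
\[
\Delta_\tau g_i(a,\cdot)\qquad\text{and}\qquad\kappa\lambda_\tau\Delta_\tau g_j(a,\cdot),
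\]
respectively. The coordinates range over templates, seats $i$ of the player's type, other seats $j$, listening switches $\tau$ of the block for seat $j$, and contexts. Equation~\eqref{eq:recip} says that
\begin{equation}\label{eq:parallel}
\Delta_\sigma q=\lambda_\sigma\Delta_\sigma f\quad\text{for every switch $\sigma$ in $B$.}
\end{equation}
If $\Delta_\sigma f=0$, then $D^i_{\sigma\tau}$ always vanishes, and $\sigma$ is silent by Lemma~\ref{lem:one}.

Call the player \emph{uniform} if the points $f(a)$ are not collinear. Summing~\eqref{eq:parallel} around a nondegenerate triangle shows that its three switches have the same weight $\lambda_i$. Every other point forms a nondegenerate triangle with two of those three vertices. Hence $q-\lambda_if$ is constant on $B$, and $\lambda_\sigma=\lambda_i$ whenever $\Delta_\sigma f\ne0$. Define the \emph{surrogate utility} $\tu_i=\lambda_iu_i$.

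Otherwise call the player \emph{scalar}. By~\eqref{eq:parallel}, we can write $f(a)=f_0+\phi(a)e$ and $q(a)=q_0+\psi(a)e$ with $\Delta_\sigma\psi=\lambda_\sigma\Delta_\sigma\phi$. (Take $\phi=\psi=0$ if $f$ is constant.) A change in another player's action changes $u_i(\cdot,x_{-i})$ by a combination of coordinates of $f$. Therefore
\[
u_i(a,x_{-i})=b(a)+\phi(a)p_i(x_{-i})+(\text{a term independent of }a),
\]
where $b=u_i(\cdot,a^0_{-i})$ is known to the player and $p_i$ is multilinear. (Take $p_i=0$ if $\phi$ is constant.) The functions $\phi,\psi$ depend only on the type and on $B$. Thus $|p_i|=O(1)$, and the player can recover $p_i$ from an observation up to $O(\nu)$. Define $\tu_i(a,x_{-i})=\tilde b(a)+\psi(a)p_i(x_{-i})$, where $\tilde b=0$ unless specified below.

For both kinds, $\Delta_\sigma\Delta_\tau\tu_i=\lambda_\sigma D^i_{\sigma\tau}$. By~\eqref{eq:recip},
\begin{equation}\label{eq:sur}
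\Delta_\sigma\Delta_\tau\tu_i=\kappa\,\Delta_\sigma\Delta_\tau\tu_j
\end{equation}
for all pairs of players, switches and contexts. Call a player an \emph{adversary} if it has a switch of negative weight, and a \emph{member} otherwise.

\begin{claim}\label{cl:member}
Each member can choose a subset of its actions and, if it is scalar, a function $\tilde b=O(1)$, so that the following holds at every profile. If an action of the subset has surrogate gap $\xi$ within the subset, then its silent class contains an action with true gap $O(\xi)$.
\end{claim}

\begin{proof}
A uniform member keeps all its actions. The claim is immediate if $\lambda_i>0$. If $\lambda_i=0$, all its actions lie in one silent class.

A scalar member keeps the actions $a_0,\dots,a_m$ that form the upper envelope of the lines $p\mapsto b(a)+\phi(a)p$. Order them by strictly increasing slope, let $d_k=\phi(a_k)-\phi(a_{k-1})$, and let $t_1<\dots<t_m$ be the breakpoints. These are $O(1)$. Then $u_i(a_k)-u_i(a_{k-1})=d_k(p_i-t_k)$. If $\lambda_k\ge0$ is the weight of this switch, choose $\tilde b$ so that
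\[
\tu_i(a_k)-\tu_i(a_{k-1})=\lambda_kd_k(p_i-t_k).
\]
Let $a_k$ be a true best response, and consider $a_l$ with $l<k$. The case $l>k$ is symmetric. If $\lambda_{l+1}=\dots=\lambda_k=0$, then $a_k$ is in the silent class of $a_l$. Otherwise, let $j>l$ be the first index with $\lambda_j>0$. Then $a_{j-1}$ is in that class, and its true gap is at most $(p_i-t_j)(d_1+\dots+d_m)$. The surrogate gap of $a_l$ is at least $\lambda_jd_j(p_i-t_j)$. The ratio is bounded in terms of $\Gamma$.
\end{proof}

It now suffices to list profiles over which the members' surrogate gaps and the adversaries' true gaps are small on average. After one further observation at each listed profile, every member moves the probability in each silent class to the observed best action of that class. No incentives change. By Claim~\ref{cl:member}, a surrogate gap $\xi$ becomes a true gap $O(\xi+\nu)$.

\paragraph{The zero-sum case}
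There are no adversaries. Let $G(x)=(\tu_i(\cdot,x_{-i}))_i$. Every direction tangent to a simplex is a combination of switches. So~\eqref{eq:sur} makes the derivative of $G$ skew-symmetric on tangent directions, and
\begin{equation}\label{eq:skew}
\langle G(x)-G(x'),x-x'\rangle=0\quad\text{for all profiles }x,x'.
\end{equation}
The players run $L$ steps of online projected gradient ascent on their observed surrogate utilities, with step size $L^{-1/2}$. The standard regret bound~\cite{Zin03} gives, for every profile $x$,
\[
\frac1L\sum_{t=1}^L\langle G(x^{(t)}),x-x^{(t)}\rangle=O\bigl(n(L^{-1/2}+\nu)\bigr).
\]
Let $\bar x$ be the average iterate. By~\eqref{eq:skew}, the left side equals $\langle G(x),x-\bar x\rangle=\langle G(\bar x),x-\bar x\rangle$. For suitable $L$ and $\nu$, the list containing only $\bar x$ suffices.

\paragraph{The potential case}
We first show that the incentives of an adversary do not depend on any other adversary. Let $i$ be an adversary, and fix a switch $\tau$ of another player and a context.
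\begin{quote}
$(*)$ If $D^i_{\sigma\tau}=0$ for all $\sigma$ of negative weight, then $D^i_{\sigma\tau}=0$ for all $\sigma$.
\end{quote}
For a uniform adversary this holds because every other switch has $\Delta_\sigma f=0$. For a scalar adversary it holds because $D^i_{\sigma\tau}=\Delta_\sigma\phi\cdot\Delta_\tau p_i$ and a negative switch has $\Delta_\sigma\phi\ne0$.

Let $j$ be another adversary, and let $\tau$ be one of its negative switches. Tameness and $(*)$ give $D^i_{\sigma\tau}=0$ for all $\sigma$. By~\eqref{eq:recip}, also $D^j_{\sigma\tau}=0$ for all $\sigma$. Applying $(*)$ to $j$ extends this to all $\tau$, as claimed.

Equation~\eqref{eq:sur} with $\kappa=1$ is the four-cycle condition that characterizes exact potential games~\cite{MS96}. Let $\Phi(x,y)$ be the multilinear potential of the surrogate game, where $x$ denotes the members' strategies and $y$ the adversaries'. For an adversary $j$, the function $c_j(a,x)=\tu_j(a,x)-\tu_j(a_j^0,x)$ is independent of the other adversaries. Changing the adversaries' strategies one at a time gives
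\[
\Phi(x,y)=\Phi(x,a^0)+\sum_j\langle y_j,c_j(\cdot,x)\rangle .
\]
For $\eta\in(0,1]$, define a smoothed response $R_j(x)$ and a function $\Psi_j(x)$ as follows.
\begin{itemize}
\item If $j$ is uniform, $R_j(x)$ maximizes $\langle y_j,c_j(\cdot,x)/\lambda_j\rangle-\frac\eta2\|y_j\|_2^2$ over its simplex. Let $\Psi_j(x)$ be $\lambda_j$ times the maximum.
\item If $j$ is scalar, let $\rho_j(t)$ be the distribution of the envelope action at a uniformly random point of $[t-\eta,t+\eta]$. Let $R_j(x)=\rho_j(p_j(x))$ and $\Psi_j(x)=\int_0^{p_j(x)}\langle\rho_j(t),\psi-\psi(a_j^0)\rangle\,dt$.
\end{itemize}
In both cases, $R_j$ is an $O(\eta)$-best response for the true utility and an $O(1/\eta)$-Lipschitz function of the player's observation. Moreover, $\nabla\Psi_j(x)=\sum_aR_j(x)(a)\nabla c_j(a,x)$, by Danskin's theorem in the first case and the chain rule in the second.

Let $\hat\Phi(x)=\Phi(x,a^0)+\sum_j\Psi_j(x)$. On tangent directions, its gradient is
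\[
G(x)=\bigl(\tu_i(\cdot,x_{-i},R(x))\bigr)_{i\text{ a member}} .
\]
This vector has entries $O(1)$ and is $\Lambda$-Lipschitz for some $1\le\Lambda=\poly(n/\eta)$. In particular, $\hat\Phi$ has range $O(n)$.

Each step of the routine takes two rounds, during which the members play $x$. The adversaries observe in the first round and play their smoothed responses in the second. The members thus obtain $\hat G$ with $\|\hat G-G(x)\|_2\le\poly(n/\eta)\nu$, and they update to $x'=\Pi(x+\hat G/\Lambda)$. The projection inequality and smoothness give, for every profile $z$,
\begin{align*}
\hat\Phi(x')-\hat\Phi(x)&\ge\tfrac\Lambda2\|x'-x\|_2^2-\poly(n/\eta)\nu,\\
\langle\hat G,z-x\rangle&\le\bigl(\Lambda\sqrt{2n}+\|\hat G\|_2\bigr)\|x'-x\|_2 .
\end{align*}
Sum the first inequality over $L$ steps, and apply Cauchy--Schwarz to the second. Over the $L$ profiles played in second rounds, the members' largest surrogate gap averages at most $\poly(n/\eta)(L^{-1/2}+\nu^{1/2})$. The adversaries' gaps are $O(\eta+\nu/\eta)$. Take $\eta$ to be a small multiple of $\eps$, then $L$ polynomially large, and then $\nu$ polynomially small.

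Finally, observations can be rounded to an inverse-polynomial grid within the allowed error. All numbers in the routines then have polynomial length. \qed

\subsubsection{Proof of the first part of Theorem~\ref{thm:main}}

Order the blocks so that no block influences an earlier one. Run the routine of the first block while the other players stay fixed. For each profile in its list, hold that profile and run the routine of the second block. Continue in the same way through all blocks. There are constantly many blocks, so this search takes $S=\poly(n/\eps)$ rounds and produces a polynomially long list of complete profiles. The gaps in a block do not depend on later blocks. Hence $\eg$ averages $O(\eps)$ over the list.

An \emph{epoch} consists of this search followed by $\lceil S/\eps\rceil$ passes through the list. Its length is some $W=\poly(n/\eps)$, and the players repeat epochs indefinitely. We may assume $\nu\le\eps$.

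If the variation inside a complete epoch is at most $\nu$, then Lemma~\ref{lem:block} applies to the first game of that epoch. The total gap of the epoch is at most $2S+O(\eps+\nu)W=O(\eps)W$. There are at most $1+\cV^{(T)}/\nu$ other epochs, and each contributes at most $2W$. Rescaling $\eps$ proves~\eqref{eq:track}. For a static game, the best profile in the list solves $\Nash(\Gamma)$. \qed

\subsection{Proofs from Section~\ref{sec:hard}}

We use the following observation twice.

\begin{claim}\label{cl:pair}
Let $y\in[-B,B]$ and $y'\in[-B',B']$ be coordinates of an $\eps$-solution, with $\eps\le1$. Suppose that their forces at this solution are $p+\alpha y'$ and $p'+\beta y$, where $\alpha\beta<0$, $|p|<|\alpha|B'-1$ and $|p'|<|\beta|B-1$. Then both forces have absolute value at most $\eps$.
\end{claim}

\begin{proof}
If $y=B$, the force on $y'$ has the sign of $\beta$ and magnitude greater than $1$. Thus $y'=\operatorname{sign}(\beta)B'$. The force on $y$ is then below $-1$, a contradiction. The other three endpoints are excluded in the same way, so both coordinates are interior.
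\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:sources}}

Rubinstein~\cite[Theorem 1]{Rub18} proved that, for an absolute constant $\gamma\in(0,1)$, finding a $\gamma$-approximate Nash equilibrium of a degree-three polymatrix game with two actions per player is $\PPAD$-complete. Let $z_v$ be the probability of Player $v$'s second action, and let $F_v$ be the advantage of that action. Then $F$ is affine and every $\gamma$-solution is such an equilibrium. This proves (i).

For (ii), we reduce from \textsc{Pure-Circuit}, which is $\PPAD$-complete~\cite{DFHM22}. An instance has $N$ nodes, each the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, subject to two kinds of gates.
\begin{itemize}
\item A NOR gate has output $1$ if both inputs are $0$, and output $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
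\end{itemize}

\paragraph{Step 1: a smooth objective}
This step is the construction of~\cite{BC26}. By (i), we can compute an affine map $F(z)=Az+b$ on $[0,1]^d$ whose $\gamma$-solutions yield solutions of the circuit. Let $L\ge\sqrt d$ be an integer bounding $\|A\|_2$ and $\max\|F\|_2$. Put
\[
M=d+1,\qquad\delta=\frac{\gamma^2}{(2L+4)^2(2M+2)},\qquad R=\lceil CN^2L^6/\delta^3\rceil,
\]
where $C$ is a large absolute constant. For each node $v$ and each integer $|k|\le R$, introduce minimizing variables $x^{v,k}\in[0,1]^d$ and maximizing variables $y^{v,k}\in[0,1]^d$. Let
\[
e^{v,k}=y^{v,k}-x^{v,k},\qquad D_v=\sum_k\|e^{v,k}\|_2^2,\qquad H_v=\sum_k\langle F(x^{v,k}),e^{v,k}\rangle .
\]
Let $\rho(t)$ equal $0$ for $t\le0$, equal $3t^2-2t^3$ on $[0,1]$, and equal $1$ for $t\ge1$. If $v$ is the output of a NOR gate with inputs $v',v''$, set $S_v=1-\rho(D_{v'}+D_{v''}-2M)$. For the two outputs of a PURIFY gate with input $v'$, set $S_v=\rho(D_{v'}-M)$ and $S_v=\rho(D_{v'}-M-1)$, respectively. Define
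\[
\Phi_0=\sum_vS_vH_v+\sum_{v,k}k\delta\,\|e^{v,k}\|_2^2 .
\]

Consider an $\eps$-solution of its min-max forces. Fix $v$ and $k$ and drop these superscripts. Write $N_v=\sum_{v'}H_{v'}\,\partial S_{v'}/\partial D_v$ and $m_k=k\delta+N_v$. The forces on $y$ and $x$ are
\[
S_vF(x)+2m_ke\qquad\text{and}\qquad S_vF(x)+2m_ke-S_vA^\top e .
\]
The first has inner product at most $d\eps$ with the feasible direction $-e$. The second has inner product at most $d\eps$ with $e$. Since $\|e\|_2\le L$, it follows that
\begin{equation}\label{eq:e}
2|m_k|\,\|e\|_2^2\le d\eps+2S_vL^3 .
\end{equation}
The numbers $m_k$ are spaced $\delta$ apart, and at most one has magnitude below $\delta/2$. For $d\eps\le1$, inequality~\eqref{eq:e} therefore gives $|H_v|\le L\sum_k\|e^{v,k}\|_2=O(L^3\sqrt{R/\delta})$ for every node. By the choice of $R$, we obtain $|N_v|\le R\delta-1$. Hence at least $1/\delta$ indices satisfy $|m_k|\le1$.

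If $S_v=0$, then~\eqref{eq:e} gives $D_v\le d+(2R+1)d\eps/\delta\le M$ for small $\eps$.

Suppose that $S_v=1$. When $|m_k|\le1$, the force on $y$ differs from $F(y)$ by at most $(L+2)\|e\|_2$. If one such index has $\|e\|_2\le\gamma/(2L+4)$, then $y$ is a $\gamma$-solution for $F$, and we are done. Otherwise $D_v\ge2M+2$.

So, unless we are already done, assign $0$ to the nodes with $D_v\le M$, assign $1$ to those with $D_v\ge2M+2$, and assign $\bot$ to the rest. A node takes the value $S_v$ whenever $S_v\in\{0,1\}$. By the definition of $S_v$, every gate is satisfied.

\paragraph{Step 2: removing composition}
Write $\Phi_0(z)=\Psi(q(z))+Q(z)$, where $q$ lists the quadratic functions $D_v,H_v$, and $Q$ is the second sum in $\Phi_0$. Replace the objective by
\[
\Phi_1=\Psi(t)+\langle\mu,q(z)-t\rangle+Q(z),
\]
with $t$ maximizing and $\mu$ minimizing. Their forces are $\nabla\Psi(t)-\mu$ and $t-q(z)$. Choose a large box for $t$, and then a sufficiently larger box for $\mu$. Claim~\ref{cl:pair} gives $\|t-q(z)\|_\infty\le\eps$ and $\|\mu-\nabla\Psi(t)\|_\infty\le\eps$. Since $\nabla\Psi$ has a polynomial Lipschitz constant, the forces on $z$ differ from those of $\Phi_0$ by at most $\poly\cdot\,\eps$.

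\paragraph{Step 3: a quadratic objective}
Every quadratic monomial is a combination of squares of linear functions. Hence $\Phi_1$ is a quadratic plus terms $h(\ell)\ell'$, where $\ell,\ell'$ are affine and $h$ is a multiple of $\rho$ or of the square function. Let $\hat h$ be an antiderivative of $h$. Replace each such term by
\[
\bigl(\hat h(\ell+\eta\ell')-\hat h(\ell)\bigr)/\eta .
\]
Since $h'$ is Lipschitz, this changes gradients on the box by at most $\poly\cdot\,\eta$. Fix a sufficiently small inverse-polynomial $\eta$. Every non-quadratic term now has the form $P(\ell)$, where $P'$ is $\Lambda$-Lipschitz on the range of $\ell$ and $\Lambda$ is polynomial.

Cover that range by a grid $t_0<\dots<t_m$ of spacing $\zeta$, and let $c_k=P'(t_k)-P'(t_{k-1})$. Replace $P(\ell)$ by the quadratic
\[
P'(t_0)\ell+\sum_{k=1}^mc_kw_k(\ell-t_k),
\]
where the new variable $w_k\in[0,1]$ maximizes if $c_k>0$ and minimizes otherwise. Its force is $|c_k|(\ell-t_k)$. At an $\eps$-solution, $w_k$ is thus the indicator of $\ell>t_k$, unless $|\ell-t_k|<\zeta$ or $|c_k|\le\eps/\zeta$. Therefore
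\[
\Bigl|P'(t_0)+\sum_kc_kw_k-P'(\ell)\Bigr|\le3\Lambda\zeta+m\eps/\zeta .
\]
Choosing $\zeta$ and then $\eps$ polynomially small preserves the forces on all earlier variables to the required accuracy. \qed

\subsubsection{Proof of Lemma~\ref{lem:net}}

Let $\delta$ be the accuracy required for the network. For each node $v$, choose a polynomially large integer $m_v$ such that $h_v=(r_v-l_v)/m_v$ satisfies $c_vh_v\le\delta/2$. Create players $(v,1),\dots,(v,m_v)$ of the type of its sort. They are meant to use only the two actions of that switch. Let $x_{v,k}$ be the probability of the second action, and put
\[
z_v=l_v+h_v\sum_kx_{v,k},\qquad t_{v,k}=l_v+kh_v .
\]
For every edge $vv'$ of weight $w$ and all $k,k'$, seat $(v,k)$ and $(v',k')$ in the template of the edge's link, with weight $wh_vh_{v'}$. Fill the other seats with new players, who are meant to play the context of the link.

Suppose that everyone uses only intended actions. The advantage of the second action of $(v,k)$ is then a constant plus $h_v$ times the edge contributions to $F_v(z)$. Choose its private payoff so that the advantage is exactly
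\begin{equation}\label{eq:adv}
h_v\bigl(F_v(z)+c_v(z_v-t_{v,k})\bigr).
\end{equation}
Give every unintended action a polynomially large penalty, making it worse than an intended action by at least $1$ against every profile. The game is then normalized by a polynomial factor.

Given a profile of the normalized game with $\eg\le\eps$, move the probability of every action with gap above $\sqrt\eps$ to a best response. Each player moves probability at most $\sqrt\eps$. Afterwards, every action in use has gap at most $(4n+1)\sqrt\eps$. Choose $\eps$ so that, before normalization, this is less than $1$ and less than every $h_v\delta/2$. In particular, only intended actions are used.

Write $\xi=\sum_kx_{v,k}$. If $F_v(z)>\delta$, then~\eqref{eq:adv} gives $x_{v,k}=1$ for every $k\le\xi+1$. Thus $\xi\ge\min\{m_v,\lfloor\xi\rfloor+1\}$, which forces $\xi=m_v$ and $z_v=r_v$. If $F_v(z)<-\delta$, then $x_{v,k}=0$ for every $k\ge\xi$. This forces $\xi=0$ and $z_v=l_v$. Hence $z$ is a $\delta$-solution. \qed

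\subsubsection{Proof of Lemma~\ref{lem:universal}}

Let $K$ be the component. It has a nonzero link, since otherwise it would have all three properties.

Say that given linear terms in the forces of some nodes are \emph{realizable} if we can attach private auxiliary nodes and edges, and add damping, so that their contribution at every $\eps$-solution equals those terms up to $\poly\cdot\,\eps$. All parameters must be polynomially bounded, and $\eps$ may be assumed polynomially small. Sums of realizable terms are realizable. A variational inequality built from them therefore reduces to a network. The \emph{coupling} $(a,b)$ between $v$ and $v'$ means the terms $az_{v'}$ in $F_v$ and $bz_v$ in $F_{v'}$. A \emph{self-term} is a multiple of $z_v$ in $F_v$.

A \emph{walk} $W$ is a sequence of consecutive links $(\alpha_1,\beta_1),\dots,(\alpha_m,\beta_m)$ of $K$. Write $\alpha_W=\prod_k\alpha_k$ and $\beta_W=\prod_k\beta_k$. Concatenation multiplies these coefficients, and reversal exchanges them. By strong connectivity, any two switches of $K$ are joined by a walk with $\alpha_W\ne0$. All walks used below depend only on $\Gamma$.

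\begin{claim}\label{cl:wire}
Let $W$ be a walk of length $m\ge1$ from the sort of $v$ to that of $v'$, and let $w\ge0$. The coupling $w(\alpha_W,\beta_W)$ is realizable together with computable self-terms at $v$ and $v'$. The self-term at $v'$ does not depend on $w$, and the one at $v$ vanishes if $\beta_1=0$. For $m\ge2$, we may take $v=v'$.
\end{claim}

\begin{proof}
For $m=1$, use an edge. Otherwise, connect $v$ to $v'$ by a path of auxiliary nodes $y_1,\dots,y_{m-1}$ that follows $W$. Give the first edge weight $w_1$ and the others weight $1$. Give the auxiliary nodes zero bias and damping $C=2+2\max_k\{|\alpha_k|,|\beta_k|\}$. Let their intervals be $[-B,B]$, where $B\ge1$ bounds $w_1|z_v|$ and $|z_{v'}|$. At an endpoint, the force points inward with magnitude at least $2$. Hence all auxiliary nodes are interior at a solution, and their forces vanish up to $\eps$.

Let $Q$ be the tridiagonal matrix with diagonal $C$ and entries $Q_{k,k+1}=-\alpha_{k+1}$ and $Q_{k,k-1}=-\beta_k$. It is strictly diagonally dominant, so $\det Q>0$. The corner entries of its inverse are
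\[
(Q^{-1})_{1,m-1}=\frac{\alpha_2\cdots\alpha_{m-1}}{\det Q},\qquad
(Q^{-1})_{m-1,1}=\frac{\beta_2\cdots\beta_{m-1}}{\det Q}.
\]
Take $w_1=w\det Q$ and solve for $y$. Up to $\poly\cdot\,\eps$, the contributions to $F_v$ and $F_{v'}$ are
\[
w\alpha_Wz_{v'}+w_1^2\alpha_1\beta_1(Q^{-1})_{1,1}z_v,
\qquad
w\beta_Wz_v+\alpha_m\beta_m(Q^{-1})_{m-1,m-1}z_{v'} .\qedhere
\]
\end{proof}

Call a switch $\sigma$ \emph{free} if some link of $K$ from $\sigma$ has $\alpha\ne0$ and $\alpha\beta\ge0$. Let $\mathcal C_\sigma\subseteq\R^2$ be the convex cone generated by $(\alpha_W,\beta_W)$ over nonempty closed walks at $\sigma$.

\begin{claim}\label{cl:free}
If $\sigma$ is free, then $(1,1)\in\mathcal C_\sigma$, and every self-term is realizable at nodes of sort $\sigma$.
\end{claim}

\begin{proof}
Damping supplies negative self-terms, so it suffices to realize arbitrarily large positive ones.

Suppose that $\alpha\beta>0$. The link followed by its reverse has coefficients $(\alpha\beta,\alpha\beta)$. Attach an auxiliary node by this link, with weight $w\ge1$, damping $w$ and a large interval. Its value is within $\eps$ of $\beta z_v$, so it contributes $w\alpha\beta z_v$.

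Suppose that $\beta=0$. Extend the link to a closed walk with nonzero first coefficient, and traverse that walk twice. The resulting walk $W$ has $\alpha_W>0$ and $\beta_W=0$. Together with its reverse, it generates $(1,1)$. Claim~\ref{cl:wire} with $v=v'$ realizes the self-term $(w\alpha_W+d)z_v$, where $d$ is independent of $w$.
\end{proof}

Thus, between nodes of free sorts, the coupling of any walk is realizable without self-terms. There are three cases.

\paragraph{Case 1: some free $\sigma$ has a closed walk with $\alpha_W\ne\beta_W$}
First, some closed walk at $\sigma$ has $\alpha_W<0$. Suppose not. For each $\tau\in K$, choose walks $P_\tau$ from $\sigma$ to $\tau$ and $P'_\tau$ from $\tau$ to $\sigma$ with nonzero first coefficients. These two coefficients must have the same sign $s_\tau$. For a link from $\rho$ to $\tau$, the closed walk formed by $P_\rho$, the link and $P'_\tau$ gives $s_\rho s_\tau\alpha\ge0$. Then $K$ would be supermodular.

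The cone $\mathcal C_\sigma$ and its closure are closed under coordinatewise products and under exchanging coordinates. Adding a large multiple of $(1,1)$ to a vector with unequal coordinates, we find $(a,b)\in\mathcal C_\sigma$ with $a>b>0$. Its normalized powers converge to $(1,0)$. Multiplying by a vector with negative first coordinate puts $(-1,0)$ in the closure. By symmetry the closure is $\R^2$, and by convexity $\mathcal C_\sigma=\R^2$.

In particular, each of $(\pm1,0)$ and $(0,\pm1)$ is a nonnegative rational combination of finitely many closed walks. Every coupling and every self-term is thus realizable among nodes of sort $\sigma$. This realizes problem (i).

\paragraph{Case 2: some $\sigma$ is free, and all closed walks at $\sigma$ have $\alpha_W=\beta_W$}
A link with $\alpha\ne0$ lies on a closed walk at $\sigma$ with $\alpha_W\ne0$, so it also has $\beta\ne0$. Define $\lambda_\tau=\alpha_P/\beta_P$ for a walk $P$ of nonzero links from $\sigma$ to $\tau$. This does not depend on $P$, because one such walk followed by the reverse of another is closed. Hence $\lambda_\rho\alpha=\lambda_\tau\beta$ on every link from $\rho$ to $\tau$.

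Neither $\lambda$ nor $-\lambda$ makes $K$ potential with adversaries. So one nonzero link joins two positive switches, and another joins two negative switches. Both links have $\alpha\beta>0$. We obtain free switches $\sigma_+$ and $\sigma_-$ of positive and negative weight.

Given problem (ii), use sort $\sigma_+$ for the maximizing variables and $\sigma_-$ for the minimizing ones. Write $\lambda_v$ for the weight of the sort of $v$. It suffices to realize the forces $\partial_v\Phi/\lambda_v$, which differ from the required forces by positive constant factors. Their self-terms are realizable by Claim~\ref{cl:free}.

The required coupling between $v$ and $v'$ is a real multiple of $(1/\lambda_v,1/\lambda_{v'})$. It is therefore a real multiple of $(\alpha_W,\beta_W)$ for any walk $W$ of nonzero links between their sorts. Both signs are available. Indeed, a walk $P$ of nonzero links between $\sigma_+$ and $\sigma_-$ has $\alpha_P\beta_P<0$, and prefixing $W$ by a round trip along $P$ multiplies both coefficients by this number. This realizes problem (ii).

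\paragraph{Case 3: no switch is free}
Now every nonzero link has $\alpha\beta<0$. We use only nonzero links in this case. We claim that, for every walk $W$ of odd length and every $w\ge0$, the coupling $w(\alpha_W,\beta_W)$ is realizable without self-terms.

This is clear for length one. Otherwise, write $W$ as an odd walk $W'$ followed by links $(\alpha,\beta)$ and $(\alpha',\beta')$. Introduce auxiliary nodes $y,y'$ with large intervals, zero bias and zero damping. By induction, realize $w'(\alpha_{W'},\beta_{W'})$ between $v$ and $y$. Use the last two links, with weight $1$, to join $y$ to $y'$ and $y'$ to $v'$. Up to $\poly\cdot\,\eps$, the forces on $y$ and $y'$ are
\[
w'\beta_{W'}z_v+\alpha y'\qquad\text{and}\qquad\alpha'z_{v'}+\beta y .
\]
By Claim~\ref{cl:pair}, both expressions vanish up to $\poly\cdot\,\eps$. Solving for $y$ and $y'$ gives the coupling $w'(\alpha_W,\beta_W)/(-\alpha\beta)$ between $v$ and $v'$. Since $-\alpha\beta>0$, the claim follows.

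Some closed walk $W$ has $|\alpha_W|\ne|\beta_W|$. Otherwise the ratios $|\alpha_P/\beta_P|$ would define weights as in Case 2, and $K$ would be zero-sum. Let $\sigma$ be the base of $W$, and take a link $(\alpha,\beta)$ from $\sigma$ to some $\tau$. This link, and the same link preceded by two copies of $W$, are odd walks. Their coefficient vectors $(\alpha,\beta)$ and $(\alpha_W^2\alpha,\beta_W^2\beta)$ are linearly independent. Appending a round trip along the link multiplies either vector by $\alpha\beta<0$. Hence every coupling between distinct nodes of sorts $\sigma$ and $\tau$ is realizable.

Given problem (i), represent each variable $z_v$ by a node of sort $\sigma$ with bias $b_v$. Add a node $y_v\in[-2,2]$ of sort $\tau$ with force $z_v-y_v$, using damping and a one-way coupling. Then $y_v=z_v$ up to $\poly\cdot\,\eps$. Finally, use one-way couplings to add $\sum_{v'}A_{vv'}y_{v'}$ to the force on each $z_v$. This realizes problem (i). \qed

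\subsection{Proofs from Section~\ref{sec:cons}}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
For (a)$\Rightarrow$(b), use~\eqref{eq:track} with $\omega=1/(c+1)$ and $\eps=n((1+V)/T)^\omega$. The bound is trivial if this value exceeds $1$. Taking $V=0$ gives (c). Under (c), some round has $\eg\le\poly(n)T^{-\omega}$, and a polynomial choice of $T$ gives (d). Finally, (d) implies (a) by the second part of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Each of the three conditions implies tameness. Conversely, suppose that $\Gamma$ is tame. Since $\bar A$ has distinct rows and distinct columns, every switch is active. By Lemma~\ref{lem:one} there is a single component. If it is supermodular, the height function in the proof of Lemma~\ref{lem:block} orders the actions as required. Otherwise, the rank assumption makes every player uniform, so all switches have the same weight. Then either $\alpha=-\beta$ on every link or $\alpha=\beta$ on every link. These conditions say that $\bar A$ is skew-symmetric or symmetric. Theorem~\ref{thm:main} completes the proof.
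\end{proof}

\end{document}
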